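# Who Must Be Able to Collude? Target Rules and Proxy Voting on the Single-Peaked Domain with Complete Indifference

Claude

*Autonomous unpublished manuscript*

**Abstract.** A society chooses a point of an interval, and each member either has single-peaked preferences or is completely indifferent. De, Panda and Pramanik (2026) show that, with at least three agents, the only onto rules that no agent or pair of agents can manipulate are the target rules with a default. We ask which pairs are needed. If only neighbors in an undirected network can collude, the characterization holds exactly when the network is connected and is neither a line nor a star. We also give the exact criterion for directed networks. Both results follow from a description, for every network, of the efficient rules that resist such manipulation: they are min-max rules in which indifferent agents vote by proxy. For undirected networks whose two largest components have sizes $s_1\ge s_2$, the best approximation of total distance achievable by a deterministic rule that resists such manipulation is exactly $\max\{s_1-1,s_2\}$.

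## 1 Introduction

A finite society must pick the level of a public good from an interval. Some agents have single-peaked preferences, and the others do not care which level is picked. De, Panda and Pramanik (2026) prove that on this domain, with three or more agents, onto-ness and pairwise strategy-proofness leave only the *target rules with a default*. These rules choose the efficient level nearest to a fixed target. The median rule, in particular, is lost.

Their axiom is motivated by the ease with which two people can coordinate. Yet it protects against every pair, including pairs of strangers. We ask which pairs are responsible for the result. We fix a network $\Gamma$, in which an arc from $k$ to $j$ means that $k$ will join a deviation that benefits $j$ provided that it does not hurt $k$. A rule must resist individual deviations and deviations along arcs. The question has no content on the classical single-peaked domain, where every onto and strategy-proof rule resists all coalitions. Once agents can be indifferent, the shape of the network matters.

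For undirected networks, the characterization of target rules survives if and only if the network is connected and is neither a line nor a star (Theorem 3). A ring is therefore as restrictive as the complete network, and so is every tree other than those two. We list all the additional rules on lines and stars (Proposition 1). The two-agent exception found by De, Panda and Pramanik is the case of the shortest line. For directed networks, the characterization survives if and only if an auxiliary network built from $\Gamma$ is strongly connected (Theorem 2). With $n\ge4$ agents, the least number of arcs that suffices is $\lceil 3n/2\rceil$, out of $n(n-1)$.

These results rest on Theorem 1, which describes all efficient rules satisfying our axiom on an arbitrary network. On strongly connected networks, efficiency can be weakened to onto-ness. The idea is that an indifferent agent is willing to lend her vote to a neighbor, so the rule must act as if she had already done so. It must treat the neighbor as her proxy. If she has two possible proxies, the outcome cannot depend on which is used, and this restricts the rule. For instance, the median rule can be extended to profiles with indifferent agents exactly when nobody has two outgoing arcs (Proposition 2). For every undirected network we also determine the exact worst-case welfare loss that the axiom imposes, measured by total distance to the peaks (Theorem 4).

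Our work builds on the description of strategy-proof rules for single-peaked preferences by Moulin (1980) and Barberà and Jackson (1994). Berga (1998) treats single-plateaued preferences, and Jennings et al. (2021) treat variable electorates under a participation axiom. The empty-network case of Theorem 1 is essentially contained in that literature. Target rules were characterized through solidarity by Thomson (1993), and Gordon (2007) relates solidarity to group strategy-proofness. With two alternatives, the force of group strategy-proofness in the presence of indifferent agents was identified by Barberà, Berga and Moreno (2012) and Manjunath (2012). Serizawa (2006) studies manipulation by pairs. None of these papers restricts coalitions by a network. The closest to ours is De, Panda and Pramanik (2026), from whom we take the device of pairing an indifferent agent with a single-peaked one. Their theorem is the complete-network case of Theorem 3, and our proof does not use it.

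The use of a graph to limit cooperation goes back to Myerson (1977). Our rules are also related to proxy voting on an interval (Cohensius et al., 2017) and to liquid democracy with several possible delegates (Kotsialou and Riley, 2018; Brill et al., 2022). In particular, the copy-robustness axiom studied by Brill et al. concerns a voter who copies her representative's vote instead of delegating. That literature takes delegation as a given institution. Here agents report only preferences, and delegation is a consequence of the incentive constraints.

Section 2 sets up the model, and Section 3 states the characterizations. Section 4 examines the networks on which other rules become available, and Section 5 closes the paper. The Appendix contains the proofs.

## 2 Model

The set of alternatives is $A=[0,1]$ and the set of agents is $N=\{1,\dots,n\}$, where $n\ge2$. A preference $R_i$ is a complete and transitive relation on $A$, with strict part $P_i$. It is *single-peaked*, with peak $\tau(R_i)$, if $z\,P_i\,w$ whenever $\tau(R_i)\le z<w$ or $w<z\le\tau(R_i)$. We write $\mathcal S$ for the set of single-peaked preferences, $R^0$ for complete indifference, and $\mathcal S_0=\mathcal S\cup\{R^0\}$.

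Agent $i$ is *active* at a profile $R\in\mathcal S_0^n$ if $R_i\ne R^0$, and *indifferent* otherwise. The set of active agents is $N(R)$. When it is nonempty, $\underline\tau(R)$ and $\overline\tau(R)$ are the lowest and the highest of their peaks.

A *rule* is a map $f:\mathcal S_0^n\to A$. It is *onto* if its range is $A$. It is *strategy-proof* if $f(R)\,R_i\,f(R_i',R_{-i})$ for all $R$, $i$ and $R_i'$. It is *efficient* if $f(R)\in[\underline\tau(R),\overline\tau(R)]$ whenever $N(R)\neq\emptyset$, which on this domain is Pareto efficiency.

**Definition 1.** A rule $f$ is a *target rule with a default* if there is $x\in A$ such that $f(R)=\operatorname{med}\{\underline\tau(R),x,\overline\tau(R)\}$ whenever $N(R)\ne\emptyset$. Its value when nobody is active, the default, is arbitrary.

A *network* $\Gamma$ is a set of ordered pairs of distinct agents, called arcs and written $k\to j$. A *path* from $i$ to $k$ is a sequence of distinct agents $i=i_0\to\dots\to i_r=k$, where $r=0$ is allowed. The network is *strongly connected* if there is a path from every agent to every other.

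The network is *undirected* if $k\to j$ implies $j\to k$, and we then speak of links. An undirected network is a *line* if the agents can be numbered so that the links are $\{i,i+1\}$ for $i<n$. It is a *star* if $n\ge4$, one agent (the center) is linked to all others (the leaves), and there are no further links.

**Definition 2.** A rule $f$ is *$\Gamma$-pairwise strategy-proof* if it is strategy-proof and there are no arc $k\to j$ and profiles $R,R'$, agreeing outside $\{k,j\}$, such that
$$f(R')\,R_k\,f(R)\quad\text{and}\quad f(R')\,P_j\,f(R).$$

For the complete network this is the pairwise strategy-proofness of De, Panda and Pramanik (2026). For the empty network it is strategy-proofness. The network is fixed, and the rule may depend on it.

**Definition 3.** A *ballot function* on a nonempty set $T\subseteq N$ is a map $a:2^T\to A$ that is nondecreasing under inclusion and has $a(\emptyset)=0$ and $a(T)=1$. Its *min-max rule* assigns to each vector of peaks $p\in A^T$ the outcome
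$$M_a(p)=\max_{S\subseteq T}\ \min\big(\{a(S)\}\cup\{p_i:i\in S\}\big).$$

Thus $a(S)$ is the outcome when the members of $S$ have peak $1$ and the rest of $T$ have peak $0$.

## 3 Main Results

We begin by describing how votes travel through the network. For $S\subseteq N$, let $[S]$ be the set of agents who have a path to some member of $S$. An *electorate* is a nonempty set $T$ with $[T]=T$. In a strongly connected network the only electorate is $N$. In an undirected network the electorates are the unions of components.

Let $N(R)\ne\emptyset$ and $T=[N(R)]$. A *proxy map* at $R$ assigns to each indifferent $k\in T$ an agent $\sigma(k)\in T$ with $k\to\sigma(k)$, in such a way that every *chain* $k,\sigma(k),\sigma^2(k),\dots$ ends at an active agent. The associated *completion* $p\in A^T$ gives each active agent her own peak, and each indifferent member of $T$ the peak at the end of her chain.

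A profile can have several completions, because a vote may reach an agent who can pass it on in two ways.

**Definition 4.** A triple $(i;j,j')$ of distinct agents is a *fork* if there is a path from $i$ to some agent $k$ that contains neither $j$ nor $j'$, with $k\to j$ and $k\to j'$. The case $k=i$ is allowed.

**Definition 5.** A rule $f$ is a *proxy rule* if there is a ballot function $a^T$ on each electorate $T$ such that the following two conditions hold.

- **(F)** If $(i;j,j')$ is a fork with $j,j'\in T$, and $S\subseteq T$ contains exactly one of $j$ and $j'$, then $a^T(S\cup\{i\})=a^T(S)$.
- **(P)** If $T\subseteq T'$ are electorates and $S\subseteq T$, then $a^{T'}(S)\le a^T(S)\le a^{T'}(S\cup(T'\setminus T))$.

Moreover, whenever $N(R)\ne\emptyset$,
$$f(R)=M_{a^T}(p),\qquad\text{where }T=[N(R)]\text{ and }p\text{ is a completion of }R.$$
The value of $f$ when nobody is active is arbitrary.

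Condition (F) says that an agent is never pivotal when the two ends of one of her forks disagree. It makes the choice of completion immaterial (Lemma 3), so every family satisfying (F) and (P) defines a rule. Condition (P) is a participation constraint. It is vacuous on strongly connected networks.

**Theorem 1.** *Let $\Gamma$ be any network.*

*(a) A rule is efficient and $\Gamma$-pairwise strategy-proof if and only if it is a proxy rule.*

*(b) Every onto and $\Gamma$-pairwise strategy-proof rule is efficient if and only if $\Gamma$ is strongly connected.*

Say that $\Gamma$ *forces target rules* if the onto and $\Gamma$-pairwise strategy-proof rules are exactly the target rules with a default. Define the *fork network* $\Gamma^*$ on $N$ by drawing arcs $i\Rightarrow j$ and $i\Rightarrow j'$ for every fork $(i;j,j')$.

**Theorem 2.** *A network $\Gamma$ forces target rules if and only if $\Gamma^*$ is strongly connected.*

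**Theorem 3.** *An undirected network forces target rules if and only if it is connected and is neither a line nor a star.*

**Corollary 1.** *For $n\ge4$, the least number of arcs in a network that forces target rules is $\lceil 3n/2\rceil$.*

Two remarks complete the section.

**Remark 1.** A ring forces target rules for every $n\ge3$. For $n\ge5$ some trees do so as well, and then $n-1$ links suffice. Such a tree treats the agents very unequally, but every onto rule that resists its links is anonymous.

**Remark 2.** Proxy rules also resist larger coalitions. If $\Gamma$ is undirected, no coalition that induces a connected subnetwork can make one member better off without making another worse off. This follows from Lemma 5, which covers directed networks too.

## 4 Rules beyond the Target Class

We turn to networks that do not force target rules. The first example shows why efficiency is assumed in Theorem 1(a).

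**Example 1.** Suppose that $\Gamma$ is not strongly connected. Then some nonempty set $C\ne N$ has no arc leaving it. Let $f(R)$ be the lowest peak among the active members of $C$, and let $f(R)=0$ if there are none. This rule is onto. It is not efficient, since it selects $0$ when the only active agent is outside $C$ and has peak $1$.

No coalition within $C$ can benefit a member without hurting a member. Indeed, a gain requires an active agent in $C$. A lower outcome then hurts every such agent, and a higher one requires the cooperation of an agent who is already at her peak. Reports from outside $C$ are ignored, so $f$ is strategy-proof.

Now take an arc $k\to j$. If $k\in C$, then $j\in C$, and the pair cannot manipulate. If $k\notin C$, a joint deviation has the same effect as a deviation by $j$ alone. Hence $f$ is $\Gamma$-pairwise strategy-proof. ∎

On lines and stars, the outcome is still the efficient level nearest to a target. The target, however, may now depend on the reports of the outermost active agents.

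**Proposition 1.** *Let $\Gamma$ be a line or a star. A rule $f$ is onto and $\Gamma$-pairwise strategy-proof if and only if*
$$f(R)=\operatorname{med}\{\underline\tau(R),\theta(R),\overline\tau(R)\}\quad\text{whenever }N(R)\neq\emptyset,$$
*where $\theta$ has the following form, with constants in $A$.*

*(a) On the line $1,\dots,n$,*
$$\theta(R)=\max\big\{\alpha_0,\ \min\{\alpha_1,u\},\ \min\{\alpha_2,v\},\ \min\{\alpha_3,u,v\}\big\}.$$
*Here $\alpha_1,\alpha_2\in[\alpha_0,\alpha_3]$, and $u$ and $v$ are the peaks of the first and the last active agent along the line.*

*(b) On a star,*
$$\theta(R)=\operatorname{med}\big\{\alpha_0,\ \operatorname{med}\{u,\alpha_1,v\},\ \alpha_2\big\}.$$
*Here $\alpha_0\le\alpha_1\le\alpha_2$, and $u$ and $v$ are the lowest and the highest peak among the active leaves. The center is counted among them if she is active and some leaf is indifferent.*

Next we ask which classical rules survive when agents are allowed to be indifferent.

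**Proposition 2.** *Let $\Gamma$ be any network and $a$ a ballot function on $N$.*

*(a) Some $\Gamma$-pairwise strategy-proof rule agrees with $M_a$ on $\mathcal S^n$ if and only if $a$ satisfies (F). The rule can then be chosen efficient.*

*(b) Suppose that $M_a$ is anonymous and is not the restriction of a target rule. Then such an extension exists if and only if every agent has at most one outgoing arc.*

Finally, we measure the welfare cost of collusion by the approximation ratio of Procaccia and Tennenholtz (2013). Let $c(z,R)=\sum_{i\in N(R)}|z-\tau(R_i)|$. The *ratio* of $f$ is the least $\rho\ge1$ such that $c(f(R),R)\le\rho\,c(z,R)$ for all $R$ and $z$. It is infinite if no such $\rho$ exists.

**Theorem 4.** *Let $\Gamma$ be undirected, and let $s_1\ge s_2$ be the sizes of its two largest components, with $s_2=0$ if $\Gamma$ is connected. The smallest ratio of a $\Gamma$-pairwise strategy-proof rule is $\max\{s_1-1,s_2\}$.*

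**Remark 3.** In Proposition 1(a), the constants $\alpha_0=\alpha_2=0$ and $\alpha_1=\alpha_3=1$ give the serial dictatorship along the line. For $n=2$ this is the counterexample in Remark 3 of De, Panda and Pramanik (2026).

**Remark 4.** Proposition 2(b) applies to the median rule for odd $n\ge3$. On an undirected network, that rule therefore survives exactly when society consists of singles and couples. Within a couple, an indifferent agent must be counted at the peak of her active partner.

## 5 Conclusion

Target rules are forced by far fewer incentive constraints than full pairwise strategy-proofness imposes. An efficient rule that is immune to collusion between neighbors must let indifferent agents vote by proxy, and it must not depend on how their votes are routed. On a connected undirected network, only lines and stars leave room for anything other than a target rule. On every undirected network, the sizes of the two largest components determine the best attainable worst-case welfare guarantee.

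## A Appendix

### A.1 Proof of Theorem 1

We use one result from the literature. A map $h:\mathcal S^T\to A$ is *unanimous* if it selects $z$ whenever all peaks equal $z$.

**Lemma 1.** *If $h:\mathcal S^T\to A$ is strategy-proof and unanimous, there is a ballot function $a$ on $T$ such that $h(R)=M_a\big((\tau(R_i))_{i\in T}\big)$ for all $R$.*

*Proof.* See Moulin (1980) and Barberà and Jackson (1994), or Weymark (2011).

The version for continuous preferences implies the version for $\mathcal S$, by induction on the number of discontinuous preferences in the profile. Let $p$ be the vector of peaks, and fix an agent $i$ with a discontinuous preference. By strategy-proofness, any outcome $z$ that she can obtain is also obtained by reporting a continuous preference with peak $z$. By the induction hypothesis, her attainable outcomes therefore form the interval $[M_a(0,p_{-i}),M_a(1,p_{-i})]$. She must receive the point of this interval nearest to $p_i$, which is $M_a(p)$. ∎

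For $p\in A^T$ and $t\in(0,1]$, put $W_t(p)=\{i\in T:p_i\ge t\}$. Since $a$ is nondecreasing, the definition of $M_a$ gives
$$M_a(p)\ge t\iff a(W_t(p))\ge t.\tag{1}$$
In particular, $M_a$ is nondecreasing and $\min_i p_i\le M_a(p)\le\max_i p_i$.

We also note that any partial assignment of proxies whose chains all end at active agents extends to a proxy map. Call an agent served if she is active or has a proxy. If some member of $[N(R)]$ is unserved, her path to an active agent contains an arc from an unserved agent to a served one. We add this arc to the assignment and repeat. In particular, proxy maps exist.

For nonempty $S\subseteq N$, let $f_S:\mathcal S^S\to A$ be the restriction of $f$ to the profiles with $N(R)=S$.

**Lemma 2.** *Let $f$ be $\Gamma$-pairwise strategy-proof, and let $T$ be an electorate such that $f_T$ is unanimous. Let $a^T$ be the ballot function of $f_T$. Then $f(R)=M_{a^T}(p)$ for every $R$ with $[N(R)]=T$ and every completion $p$ of $R$. Moreover, $a^T$ satisfies (F).*

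*Proof.* We first establish two claims.

**Claim 1.** *If $[S]=T$, then $f_S$ is unanimous.*

We use downward induction on $|S|$. The case $S=T$ is the hypothesis. If $S\ne T$, there is an arc $k\to j$ with $k\in T\setminus S$ and $j\in S$. Suppose that $N(R)=S$, all peaks equal $z$, and $f(R)\ne z$. If $k$ reports a preference with peak $z$, the outcome becomes $z$ by the induction hypothesis. Agent $k$ is indifferent and agent $j$ gains, a contradiction.

By Lemma 1, each such $f_S$ depends only on the peaks, and we write it as a function of them.

**Claim 2.** *Let $[S]=T$, and let $k\to j$ with $k\notin S$ and $j\in S$. For every $q\in A^S$, we have $f_S(q)=f_{S\cup\{k\}}(q,q_j)$, where the last entry is the peak of $k$.*

Call the two outcomes $z$ and $w$, respectively, and let $Q$ be any single-peaked preference with peak $q_j$. Consider the profile at which $j$ has preference $Q$ and $k$ is indifferent. Agent $k$ can change the outcome from $z$ to $w$, so the constraint for $k\to j$ gives $z\,Q\,w$.

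Next consider the profile at which $k$ also has preference $Q$. She can change the outcome from $w$ to $z$ by reporting $R^0$, so strategy-proofness gives $w\,Q\,z$. Thus every single-peaked preference with peak $q_j$ is indifferent between $z$ and $w$. This forces $z=w$ and proves the claim.

Now let $[N(R)]=T$ and fix a proxy map. Take the indifferent members of $T$ in order of increasing chain length, and give each the peak of her proxy. By Claim 2 the outcome never changes. Hence $f(R)=f_T(p)=M_{a^T}(p)$.

To prove (F), let $(i;j,j')$ be a fork with $j,j'\in T$, and let $U$ be the set of agents on its path. Then $U\subseteq T$ and $j,j'\notin U$. Let $S\subseteq T$ contain $j$ but not $j'$. Consider a profile with active set $T\setminus U$, with peak $1$ on $S\setminus U$ and peak $0$ on the rest of $T\setminus U$.

The votes of $U$ can be sent along the path and then to $j$, or along the path and then to $j'$. These two completions give $a^T(S\cup U)=a^T(S\setminus U)$. Both $S$ and $S\cup\{i\}$ lie between $S\setminus U$ and $S\cup U$, so (F) follows from monotonicity. ∎

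For the next three lemmas, fix ballot functions $(a^T)$ satisfying (F) and (P).

**Lemma 3.** *If $T=[N(R)]\neq\emptyset$, all completions $p$ of $R$ give the same value $M_{a^T}(p)$.*

*Proof.* Let $\sigma,\sigma'$ be proxy maps. Change $\sigma$ into $\sigma'$ one agent at a time, in order of increasing length of the $\sigma'$-chains. At each stage, an agent who has been treated follows her $\sigma'$-chain. Any other agent follows $\sigma$ until she meets a treated or an active agent. Every intermediate map is therefore a proxy map. So we may assume that $\sigma$ and $\sigma'$ differ at a single agent $k$, with $\sigma(k)=j$ and $\sigma'(k)=j'$.

Let $U$ be the set of agents whose chain contains $k$, including $k$ herself. This set is the same for both maps. Since chains do not cycle, $j,j'\notin U$. Hence $(i;j,j')$ is a fork for every $i\in U$.

The two completions $p,p'$ agree outside $U$. On $U$ they equal $p_j$ and $p_{j'}$, respectively. Fix $t\in(0,1]$. If $W_t(p)\ne W_t(p')$, then each of these sets contains exactly one of $j,j'$, and one is obtained from the other by adding $U$. Adding the members of $U$ one at a time and using (F) gives $a^T(W_t(p))=a^T(W_t(p'))$. This equality thus holds for every $t$, and (1) completes the proof. ∎

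The family $(a^T)$, together with any default, therefore defines a proxy rule $f$. This rule is efficient, since all entries of a completion are peaks of active agents. Let $R^-$ and $R^+$ be the single-peaked preferences with peaks $0$ and $1$.

**Lemma 4.** *For all $R$ and $k$, we have $f(R^-,R_{-k})\le f(R)\le f(R^+,R_{-k})$.*

*Proof.* If nobody is active at $R$, the two bounds are $0$ and $1$ by efficiency. Otherwise let $T=[N(R)]$, and fix a proxy map with completion $p$.

*Case 1: $k\in T$.* When $k$ reports $R^+$ or $R^-$, the electorate remains $T$, and we may keep the proxies of all other agents. The completion weakly increases under $R^+$ and weakly decreases under $R^-$. The inequalities follow because $M_{a^T}$ is nondecreasing.

*Case 2: $k\notin T$.* The new electorate is $T'=T\cup[\{k\}]$. A path that starts outside $T$ never enters $T$. We may therefore keep the proxies in $T$ and send all votes of $T'\setminus T$ to $k$. The set $W_t(p)$ becomes $W_t(p)\cup(T'\setminus T)$ under $R^+$ and is unchanged under $R^-$. The inequalities follow from (P) and (1). ∎

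**Lemma 5.** *Let $C\subseteq N$ be nonempty, and suppose that every member of $C$ has a path within $C$ to a member who is active at $R$. If $R'$ agrees with $R$ outside $C$ and $f(R')\,R_i\,f(R)$ for all $i\in C$, then $f(R')=f(R)$.*

*Proof.* Put $z=f(R)$, $w=f(R')$ and $T=[N(R)]$, so that $C\subseteq T$. Assign proxies within $C$ first, along shortest paths to its active members, and extend to a proxy map $\sigma$. In the resulting completion $p$, every member of $C$ has the peak of an active member of $C$.

*Case 1: $w>z$.* Every active member of $C$ weakly prefers $w$ to $z$, so her peak exceeds $z$. Choose $t\in(z,w]$ no greater than any of these peaks. Then $C\subseteq W_t(p)$.

Let $R''$ be obtained from $R$ by giving all members of $C$ the preference $R^+$. Its electorate is $T$. Keeping $\sigma$ outside $C$ gives a completion $q$ of $R''$. If an agent belongs to $C$ or her $\sigma$-chain meets $C$, then her entries in $p$ and $q$ are both at least $t$, because $p$ is constant along chains. All other entries are unchanged. Hence $W_t(q)=W_t(p)$.

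Since $z<t$, (1) gives $f(R'')<t$. Repeated use of Lemma 4 gives $w\le f(R'')$. This contradicts $t\le w$.

*Case 2: $w<z$.* Now every active member of $C$ has a peak below $z$, so $C\cap W_z(p)=\emptyset$. Define $R''$ and $q$ as before, with $R^-$ in place of $R^+$. The same argument gives $W_z(q)=W_z(p)$, so $f(R'')\ge z$ by (1). Lemma 4 gives $w\ge f(R'')\geq z$, a contradiction. ∎

*Proof of Theorem 1.* (a) **(If part)** We have seen that a proxy rule is efficient. An agent who gains from a deviation must be active. Lemma 5 with $C=\{i\}$ therefore gives strategy-proofness, and with $C=\{k,j\}$ it gives the constraint for the arc $k\to j$.

**(Only-if part)** Let $f$ be efficient and $\Gamma$-pairwise strategy-proof. Each $f_T$ is unanimous, so by Lemma 2 only (P) remains to be checked. Let $T\subseteq T'$ be electorates and $S\subseteq T$. Start from the profile with $R^+$ on $S$, $R^-$ on $T\setminus S$, and $R^0$ elsewhere. The outcome is $a^T(S)$.

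Switch the members of $T'\setminus T$ to $R^+$ one at a time. The outcome never falls, since otherwise an agent with preference $R^+$ would gain by reporting $R^0$. This gives the second inequality in (P). Switching them to $R^-$ instead gives the first.

(b) Let $\Gamma$ be strongly connected, and let $f$ be onto and $\Gamma$-pairwise strategy-proof. Take a profile with outcome $z$, and replace the preferences one at a time by arbitrary preferences with peak $z$. By strategy-proofness the outcome stays at $z$. Thus $f_N$ is unanimous. Every nonempty $S$ has $[S]=N$, so Lemma 2 shows that $f$ is efficient. If $\Gamma$ is not strongly connected, Example 1 gives an inefficient rule. ∎

### A.2 Proofs of Theorem 2 and Corollary 1

Call $S$ *proper* if $\emptyset\ne S\ne N$. By (1), a ballot function $a$ on $N$ equals $x$ on all proper sets if and only if $M_a(p)=\operatorname{med}\{\min_i p_i,x,\max_i p_i\}$ for all $p$.

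**Lemma 6.** *Let $a$ be a ballot function on $N$ satisfying (F). Then $a$ is constant on proper sets under either of the following conditions:*

*(i) $a(S)$ depends only on $|S|$, and $\Gamma$ has a fork;*

*(ii) $\Gamma^*$ is strongly connected.*

*Proof.* (i) Let $(i;j,j')$ be a fork. For each $s$ with $1\le s\le n-2$, some set of size $s$ contains $j$ and excludes $i$ and $j'$. By (F), the values of $a$ at sizes $s$ and $s+1$ are equal.

(ii) We use the desirability relation of Isbell (1958). Write $i\preceq j$ if $a(S\cup\{i\})\le a(S\cup\{j\})$ for all $S\subseteq N\setminus\{i,j\}$.

This relation is transitive. Let $i\preceq j\preceq l$ be distinct, and let $S$ exclude $i$ and $l$. If $j\notin S$, the two inequalities combine directly. If $S=S'\cup\{j\}$ with $j\notin S'$, then
$$a(S'\cup\{i,j\})\le a(S'\cup\{i,l\})\le a(S'\cup\{j,l\}).$$

Next, $i\Rightarrow j$ implies $i\preceq j$. Let $(i;j,j')$ be a fork, and let $S$ exclude $i$ and $j$. If $j'\in S$, then (F) gives
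$$a(S\cup\{i\})=a(S)\le a(S\cup\{j\}).$$
If $j'\notin S$, then (F) applied to $S\cup\{j\}$ gives
$$a(S\cup\{i\})\le a(S\cup\{i,j\})=a(S\cup\{j\}).$$

Since $\Gamma^*$ is strongly connected, $i\preceq j$ for all $i$ and $j$. Hence $a(S)$ depends only on $|S|$. A fork exists because $n\ge2$, so (i) applies. ∎

*Proof of Theorem 2.* **(If part)** A target rule with target $x$ is the proxy rule with $a^T(S)=x$ for $\emptyset\ne S\ne T$. These ballot functions satisfy (F) and (P), so the rule is onto and $\Gamma$-pairwise strategy-proof on every network.

Conversely, let $\Gamma^*$ be strongly connected. Each arc $i\Rightarrow j$ comes from a path from $i$ to $j$ in $\Gamma$, so $\Gamma$ is strongly connected. By Theorem 1, an onto and $\Gamma$-pairwise strategy-proof rule is a proxy rule with a single ballot function $a$. By Lemma 6, $a$ is constant on proper sets. The extreme entries of any completion of $R$ are $\underline\tau(R)$ and $\overline\tau(R)$, so the rule is a target rule with a default.

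**(Only-if part)** Suppose that $\Gamma^*$ is not strongly connected. By Example 1 we may assume that $\Gamma$ is strongly connected. Choose a proper set $B$ that no arc of $\Gamma^*$ leaves. Let $a(S)=1$ if $B\subseteq S$, and $a(S)=0$ otherwise.

Consider a fork $(i;j,j')$ and a set $S$ containing exactly one of $j,j'$. If $i\notin B$, adding $i$ does not affect $a$. If $i\in B$, then $j,j'\in B$, so $a(S)=a(S\cup\{i\})=0$. Thus (F) holds. The resulting proxy rule is not a target rule, because $a(B)=1$ and $a(N\setminus B)=0$. ∎

*Proof of Corollary 1.* Let $\Gamma^*$ be strongly connected. Then every agent has an outgoing arc in $\Gamma$. Suppose that $b$ agents have at least two outgoing arcs, and that these agents have $e$ outgoing arcs in total, so that $e\ge2b$. Every agent is an end of some fork and therefore receives one of these $e$ arcs. Hence $e\ge n$. The total number of arcs is
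$$n-b+e\ge n+e/2\ge3n/2.$$

To attain the bound, partition $N$ into $m=\lfloor n/2\rfloor\ge2$ groups $L_1,\dots,L_m$, each of size at least two, with indices taken modulo $m$. Choose a leader $c_s\in L_s$. Draw arcs from $c_s$ to every member of $L_{s+1}$, and from every other member of $L_s$ to $c_s$. This uses $n+(n-m)=\lceil3n/2\rceil$ arcs.

Let $i\in L_s$ and $r\ne s$. The path from $i$ through the leaders $c_s,c_{s+1},\dots,c_{r-1}$ avoids $L_r$. Hence $i\Rightarrow j$ for all $j\in L_r$, and $\Gamma^*$ is strongly connected. ∎

### A.3 Proof of Theorem 3

By Theorem 2, it suffices to determine when $\Gamma^*$ is strongly connected.

**(Only-if part)** Arcs of $\Gamma^*$ stay within components of $\Gamma$, so $\Gamma$ must be connected. On a line, a path from agent $1$ to agent $k$ contains $1,\dots,k$ and leaves at most one neighbor of $k$ unused. Hence no arc of $\Gamma^*$ leaves agent $1$. On a star, the path of a fork must end at the center. Hence no arc of $\Gamma^*$ enters the center.

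**(If part)** Let $\Gamma$ be connected and neither a line nor a star. Call an agent *inner* if she has at least two neighbors. An inner agent $i$ satisfies $i\Rightarrow j$ for each neighbor $j$. A path of $\Gamma$ that starts at an inner agent is therefore also a path of $\Gamma^*$. So inner agents reach everyone in $\Gamma^*$.

It remains to show that an agent $i$ with only one neighbor reaches an inner agent in $\Gamma^*$. Walk away from $i$ through agents with exactly two neighbors. Since $\Gamma$ is connected and is not a line, the walk $i=i_0,\dots,i_r=k$ arrives at an agent $k$ with at least three neighbors. Only one of them, $i_{r-1}$, lies on this path. Let $J$ be the set of the others. Then $|J|\ge2$, and $i\Rightarrow j$ for every $j\in J$.

*Case 1: Some member of $J$ is inner.* Then $i$ reaches an inner agent in one step.

*Case 2: No member of $J$ is inner.* Since $\Gamma$ is not a star, $r\ge2$, so $i_{r-1}$ is inner. For distinct $j,j'\in J$, the path $j\to k$ shows that $(j;i_{r-1},j')$ is a fork. Hence $i\Rightarrow j\Rightarrow i_{r-1}$. ∎

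### A.4 Proofs of Propositions 1 and 2

**Lemma 7.** *Let $a$ be a ballot function on $N$.*

*(a) On a line, (F) holds if and only if, for proper $S$, the value $a(S)$ depends only on $S\cap\{1,n\}$.*

*(b) On a star, (F) holds if and only if $a$ is constant on the sets that contain some but not all leaves.*

*Proof.* (a) Up to the order of their ends, the forks are the triples $(i;i-1,i+1)$ with $1<i<n$. The two sets compared in (F) are therefore proper and have the same intersection with $\{1,n\}$. This proves sufficiency.

Conversely, (F) allows a nonempty block of consecutive agents to be extended by an adjacent agent other than $1$ or $n$ without changing $a$. Hence
$$a(\{1\})=a(N\setminus\{n\}),\qquad a(\{n\})=a(N\setminus\{1\}),\qquad a(\{i\})=a(N\setminus\{1,n\})\ \text{ for }1<i<n.$$
By monotonicity, this settles all proper sets containing at most one of $1$ and $n$. For proper sets containing both, apply the last identity to the ballot function $S\mapsto1-a(N\setminus S)$, which also satisfies (F).

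(b) Call a set *mixed* if it contains some but not all leaves. The forks are the triples $(i;j,j')$ in which $j,j'$ are leaves and $i$ is any third agent. So (F) says exactly that $a(S\cup\{i\})=a(S)$ whenever both sets are mixed.

Any mixed set can be reduced to a single leaf by deleting agents one at a time while remaining mixed. Any two singletons $\{j\},\{j'\}$ of leaves are joined through $\{j,j'\}$, which is mixed because there are at least three leaves. The statement follows. ∎

*Proof of Proposition 1.* By Theorem 1, the rules in question are the proxy rules whose ballot function $a$ is described in Lemma 7.

On a line, let $\alpha_0,\alpha_1,\alpha_2,\alpha_3$ be the values of $a$ on the proper sets that meet $\{1,n\}$ in $\emptyset$, $\{1\}$, $\{n\}$ and $\{1,n\}$, respectively. If $n=2$, put $\alpha_0=0$ and $\alpha_3=1$. On a star, let $\alpha_0,\alpha_1,\alpha_2$ be the values of $a$ on the center alone, on the mixed sets, and on the set of all leaves. Monotonicity gives the stated inequalities. Conversely, any constants satisfying these inequalities define in this way a ballot function satisfying (F).

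Let $p$ be a completion of $R$. On a line, $p_1=u$ and $p_n=v$. On a star, $u$ and $v$ are the lowest and the highest entry of $p$ over the leaves. If $\underline\tau(R)<t\le\overline\tau(R)$, the set $W_t(p)$ is proper, and in either case the formula for $\theta$ gives
$$\theta(R)\ge t\iff a(W_t(p))\ge t.$$
Since $M_a(p)\in[\underline\tau(R),\overline\tau(R)]$, it follows from (1) that $M_a(p)=\operatorname{med}\{\underline\tau(R),\theta(R),\overline\tau(R)\}$. ∎

*Proof of Proposition 2.* (a) Necessity is Lemma 2 with $T=N$. For sufficiency, define for each electorate $T$
$$a^T(T)=1,\qquad a^T(S)=a(S)\ \text{ for }S\subsetneq T.$$
The sets compared in (F) both omit one end of the fork, so $a^T$ inherits (F) from $a$. If $S\ne T$, then (P) follows from the monotonicity of $a$. If $S=T$, it reads $a^{T'}(T)\le1\le1$. Theorem 1 now gives an efficient extension.

(b) Here $a(S)$ depends only on $|S|$ and is not constant on proper sets. By Lemma 6(i), $a$ satisfies (F) if and only if $\Gamma$ has no fork. A fork exists exactly when some agent has at least two outgoing arcs. ∎

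### A.5 Proof of Theorem 4

Let $C_1$ be a largest component and, if $\Gamma$ is disconnected, let $C_2$ be a largest among the others. Put $\rho=\max\{s_1-1,s_2\}$. Since $n\ge2$, we have $\rho\ge1$.

**(Lower bound)** Let $f$ be $\Gamma$-pairwise strategy-proof with a finite ratio. Then every $f_S$ is unanimous. So $f$ is efficient by Lemma 1, and it is a proxy rule by Theorem 1. In the profiles below, agents who are not mentioned are indifferent.

**Claim 3.** *The ratio of $f$ is at least $s_1-1$.*

Assume $s_1\ge2$ and let $a=a^{C_1}$. There are $i,i'\in C_1$ with $a(\{i\})=a(C_1\setminus\{i'\})$. If $C_1$ is a line, take its two ends, and if it is a star, take two leaves (Lemma 7). Otherwise the fork network of $C_1$ is strongly connected by Section A.3, and any two agents will do (Lemma 6). Call the common value $x$.

If $x>0$, give $i$ peak $x$ and the rest of $C_1$ peak $0$. The outcome is $x$, at cost $(s_1-1)x$, whereas $0$ has cost $x$. If $x=0$, give $i'$ peak $0$ and the rest of $C_1$ peak $1$. The outcome is $0$, at cost $s_1-1$, whereas $1$ has cost $1$.

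**Claim 4.** *The ratio of $f$ is at least $s_2$.*

Assume $s_2\ge1$ and let $x=a^{C_1\cup C_2}(C_1)$. If $x>0$, give one member of $C_1$ peak $x$ and all of $C_2$ peak $0$. The completion equals $x$ throughout $C_1$. The outcome is therefore $x$, at cost $s_2x$, whereas $0$ has cost $x$. If $x=0$, give all of $C_1$ peak $1$ and one member of $C_2$ peak $0$. The outcome is $0$, at cost $s_1\ge s_2$, whereas $1$ has cost $1$.

**(Upper bound)** Give $C_1$ weight $3/2$ and every other component weight $1$. For an electorate $T$ and $S\subseteq T$, let $a^T(S)=1$ if the components contained in $S$ have greater total weight than those contained in $T\setminus S$. Otherwise let $a^T(S)=0$.

These are ballot functions. They satisfy (F), since the component containing a fork is split both by $S$ and by $S\cup\{i\}$, and so counts for neither side. They satisfy (P), since passing from $T$ to $T'$ adds weight to one side only. Let $f$ be a corresponding proxy rule.

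Fix $R$ with $N(R)\ne\emptyset$, and fix $t\in(0,1]$. Say that $t$ *separates* two points if exactly one of them is at least $t$. Call an active agent a *loser* if $t$ separates her peak from $f(R)$, and a *winner* otherwise. Among the components with an active member, suppose that $u$ contain winners but no losers, $v$ contain losers but no winners, and $m$ contain both. Let $\varepsilon=1$ if $C_1$ is of the second kind, and $\varepsilon=0$ otherwise.

A completion assigns to each component only peaks of its own active members. By (1), the components of the first kind therefore weigh at least as much as those of the second kind. Since $u$ and $v$ are integers, this gives $u\ge v+\varepsilon$.

Each component contains at most $\rho$ losers, except that $C_1$ may contain $\rho+1$ when $\varepsilon=1$. Hence
$$\#\text{losers}\ \le\ \rho(v+m)+\varepsilon\ \le\ \rho(u+m)\ \le\ \rho\cdot\#\text{winners}.$$

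For $z\in A$, let $d_t(z)$ be the number of active agents whose peaks $t$ separates from $z$. This is either the number of winners or the number of losers, so $d_t(f(R))\le\rho\,d_t(z)$. Since $c(z,R)=\int_0^1d_t(z)\,dt$, integrating over $t$ gives $c(f(R),R)\le\rho\,c(z,R)$. ∎
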